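# Deterministic Teaching Is Equivalent to Hardness for Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Juba and Williams showed that random examples teach every consistent bounded learner with few mistakes, and that a deterministic sequence doing the same would imply circuit lower bounds. They asked whether lower bounds can in turn supply such a sequence. We identify the lower bound that does so: hardness of $\mathsf{E}$ for nonuniform *space*.

- If $\mathsf E$ is exponentially hard for nonuniform space, then one efficiently computable ordering of $\{0,1\}^n$ teaches every concept to every consistent learner of size $s$, with $s^{O(1)}2^{O(\log^3 n)}$ mistakes. The teacher uses no randomness and no advice.
- Hardness for space is necessary, even though the learners are ordinary circuits. An explicit teacher with quasipolynomial time and mistakes exists *if and only if* $\mathsf E$ requires nonuniform space $2^{m^{\Omega(1)}}$ on $m$-bit inputs. With a logarithmic random seed, the equivalence holds at the polynomial scale.
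- A good exponential-time teacher for constant-depth learners would already prove $\mathsf{EXP}\not\subset\mathsf{P/poly}$. Relative to an oracle, even exponential circuit lower bounds do not yield a good teacher.

## 1. INTRODUCTION

A textbook is printed once, and it has to serve readers whom its author will never meet. Juba and Williams [11] gave a complexity-theoretic model of this situation. A teacher broadcasts labeled examples of a concept on $\{0,1\}^n$. Each learner predicts each label before seeing it. All that the teacher knows about the learners is that they are bounded and *consistent*: they never err on an example they have already been shown.

Random examples work well in this model. A learner with $s$ bits of state makes only $O(sn)$ mistakes on them, with high probability. Hence some fixed sequence is good for all small circuit learners at once. Can we write that sequence down?

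Juba and Williams proved that doing so in exponential time would separate $\mathsf{EXP}$ from $\mathsf{P/poly}$. They regarded this as a duality between designing data and designing algorithms, and they left its other direction open. Does $\mathsf{EXP}\not\subset\mathsf{P/poly}$ give good deterministic teachers? They also asked whether teaching $\mathsf{ACC}$ learners could be a route to separating $\mathsf{EXP}$ from $\mathsf{ACC}$.

We prove a duality in both directions. The resource it involves is space, because a learner can use the examples it finds uninteresting as time to think.

### 1.1 Our Results

Precise definitions are in Section 2. An *explicit teacher* is a deterministic algorithm which, given $n\le s$ and two $n$-bit strings, says which of them is presented first. Its *mistake bound* is the worst case over all concepts and all consistent learners of size $s$.

We say that $\mathsf E$ is *exponentially hard for space* if, for some $\delta>0$, some language in $\mathsf E$ cannot be decided with $2^{\delta m}$ space and advice on any large input length $m$. This is the standard assumption that $\mathsf E$ requires exponential-size circuits with $\mathsf{PSPACE}$ gates. For *subexponential* hardness, replace $2^{\delta m}$ by $2^{m^\delta}$.

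**THEOREM 1.1. (A deterministic teacher from hardness.)** *If $\mathsf E$ is exponentially hard for space, then there is an explicit teacher whose running time and mistake bound are both $s^{O(1)}2^{O(\log^3 n)}$.*

The hypothesis looks stronger than the task requires, since the learners are plain circuits. Our main theorem shows that it is of the right kind.

**THEOREM 1.2. (Teaching is equivalent to hardness for space.)** *The following are equivalent.*

1. *$\mathsf E$ is subexponentially hard for space.*
2. *Some explicit teacher has running time and mistake bound $2^{\mathrm{polylog}\,s}$.*
3. *Some explicit teacher achieves these bounds for the empty (all-zeroes) concept.*

Taking $s=n^{\lceil\log n\rceil}$ gives a teacher in the sense of [11]. It prints a single sequence in time $2^{O(n)}$, on which every consistent polynomial-size learner makes $2^{\mathrm{polylog}\,n}$ mistakes.

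We do not know how to remove the factor $2^{O(\log^3 n)}$ deterministically. A very short seed removes it. For comparison, the teacher in [11] uses a seed of $O(sn)$ bits.

**THEOREM 1.3. (The polynomial scale.)** *$\mathsf E$ is exponentially hard for space if and only if there is a polynomial-time explicit teacher with an $O(\log s)$-bit seed, some value of which gives mistake bound $s^{O(1)}$. In that case, one can arrange that a $1-1/s$ fraction of the seeds give mistake bound $O(ns\log s)$.*

Our last two results concern arbitrary *exponential-time teachers*. These print a sequence in deterministic time $2^{n^{O(1)}}$ and may repeat examples. Say that a learner *defeats* a sequence if it is consistent with the empty concept, and it either makes $2^{\lfloor n/4\rfloor}$ mistakes or fails to identify that concept. Let $\mathcal C\supseteq\mathsf{P/poly}$ be the class of languages decidable in time $4^m m^{O(1)}$ with polynomial space and advice.

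**THEOREM 1.4. (Teaching constant-depth learners implies general lower bounds.)** *If $\mathsf{EXP}\subseteq\mathcal C$, then every exponential-time teacher is defeated, for all large $n$, by a polynomial-size $\mathsf{AC}^0[\oplus]$ learner.*

So a good teacher for $\mathsf{ACC}$ learners would prove much more than $\mathsf{EXP}\not\subset\mathsf{ACC}$.

**THEOREM 1.5. (Circuit lower bounds do not suffice, relative to an oracle.)** *There is an oracle relative to which $\mathsf E$ requires circuits of size $2^{m/10}$ for all large $m$, and yet every exponential-time teacher is defeated, for all large $n$, by a polynomial-size learner.*

### 1.2 Existing work on teaching and derandomization

The model of [11] descends from the teaching dimension [7, 20]. We know of no earlier derivation of a deterministic teacher in this model from a lower bound.

Hardness for space readily gives a short *list* of objects, most of which have a given typical property that is checkable in polynomial space [12, 5]. The forward direction of Theorem 1.3 is such an application. A list does not give a deterministic teacher, however. If the first candidate is bad, the learner may make exponentially many mistakes before the second is tried.

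The closest constructions of *single* objects from hardness are extractors for samplable sources [22], recently extended to very low entropy [15, 1], and the hard-to-sample functions of Shaltiel and Silbak [19]. Teaching calls for something different. We must shrink an unknown set of size $2^k$ to a few elements without emptying it. The low-entropy multiplicative extractors of [1] output $k^{\Omega(1)}$ bits. Iterating such a construction raises the required hardness to a power at each step, so only constantly many steps fit in polynomial time.

### 1.3 Compressing a history of failures

A weight function with few values is a good lesson plan if it has few minimizers on every simple set. This is a relaxed form of the isolation of Valiant and Vazirani [24]. We build the teacher in three steps.

First, we obtain such a weight function from a block source with $O(\log^2 n)$ blocks. This step adapts the row-merging method of Rao [18] and Barak et al. [2], together with alternating extraction [6].

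Second, we encode a hard string with a Parvaresh–Vardy code [16, 9]. This gives exponentially many candidate weight functions, named by *labels*. On any simple part of the domain, only a few labels fail. Encoding hard strings in this manner goes back to [21, 19].

Third, we arrange candidates in a tree. Each node divides its part of the domain into lessons, and its descendants try again within each lesson. Few failures per node could still mean exponentially many failures overall. But a node matters only if *all its ancestors failed*. A history consisting entirely of failures has a short description, and so does its last label. All the harmful labels therefore lie in one small set. In the spirit of quantified derandomization [8], a second hard string lets almost every node avoid that set. Thus two hard strings suffice for a tree of depth $n$.

## 2. PRELIMINARIES AND DEFINITIONS

Throughout, $2\le n\le s$ and logarithms are binary.

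**DEFINITION 2.1 (Learners [11]).** A *learner of size $s$* has states in $\{0,1\}^s$, an initial state, and two circuits of size at most $s$. On an example $x$ of a concept $h:\{0,1\}^n\to\{0,1\}$, it predicts $\mathtt{EVAL}(\sigma,x)$, where $\sigma$ is its state. Then $\mathtt{UPDATE}$ computes the next state from $\sigma$, $x$, the prediction, and $h(x)$. A wrong prediction is a *mistake*. The learner is *consistent* with $h$ if, after any sequence of examples, its state predicts all of them correctly. It has *identified* $h$ if no continuation causes a mistake.

**DEFINITION 2.2 (Explicit teachers).** An *explicit teacher* is a family of linear orders $\prec_{n,s}$ on $\{0,1\}^n$, with a deterministic algorithm that decides $x\prec_{n,s}x'$ given $(n,s,x,x')$. Its running time is the time of one comparison. It presents each string once, in this order.

Every consistent learner has identified the concept by the end of such a sequence, so only the mistakes are at issue.

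**DEFINITION 2.3 (Easy and hard strings).** Fix an efficient universal machine. A string $w$ is *$S$-easy* if some program of length at most $S$ outputs $w_i$ on each input $i$, using total space at most $S$. Otherwise $w$ is *$S$-hard*. A set is $S$-easy if its characteristic string is. $\mathsf E$ is *exponentially* (respectively *subexponentially*) *hard for space* if, for some language in $\mathsf E$ and some $\delta>0$, the truth table at every large length $m$ is $2^{\delta m}$-hard (respectively $2^{m^\delta}$-hard).

Every $w$ is $O(|w|)$-easy. Up to polynomials, easiness equals circuit size with $\mathsf{PSPACE}$-complete gates.

**PROPOSITION 2.1.** *$\mathsf E$ is exponentially (subexponentially) hard for space if and only if, for all large $S$, an $S$-hard string can be printed in time $S^{O(1)}$ (time $2^{\mathrm{polylog}\,S}$).*

PROOF. In one direction, print a truth table. In the other, let $S=\lceil 2^{\delta m}\rceil$ or $\lceil 2^{m^\delta}\rceil$, with $\delta$ so small that printing takes at most $2^m$ steps. Pad the output with zeroes to a truth table of length $2^m$. Padding preserves hardness. □

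The next lemma is a small-space form of the analysis in [9]. It is proved in Appendix A.

**LEMMA 2.2 (Encodings of hard strings avoid small easy sets).** *For every string $w$ and integers $a,b\ge1$ there is a map*
$$\mathrm{Enc}_w^{a,b}:\{0,1\}^a\to\{0,1\}^{a'b},$$
*where $a'\in[a,3a]$ depends only on $a$, computable in time $\mathrm{poly}(|w|,a,b)$, with the following property. Let $T$ be an $S$-easy set with $|T|<2^b$. If $w$ is $(S+a+b+\log|w|)^{c_0}$-hard, then fewer than $3b|w|$ inputs are mapped into $T$. Here $c_0$ is an absolute constant.*

A random variable has *min-entropy* at least $k$ if no value has probability above $2^{-k}$. Write $\Delta(Y)$ for the statistical distance of $Y$ from uniform. We use two published extractors, both computable in polynomial time. Short inputs are padded with zeroes.

**THEOREM 2.3 (Strong seeded extractors [9]).** *There is a constant $c_1\ge1$ such that, whenever $d\ge c_1\log\Lambda$ and $c_1d\le\ell\le\Lambda/2$, some $\mathrm{Ext}:\{0,1\}^\Lambda\times\{0,1\}^d\to\{0,1\}^\ell$ satisfies $\mathbb E_u\,\Delta(\mathrm{Ext}(Z,u))\le2^{-d/c_1}$ for every $Z$ of min-entropy at least $2\ell$, where $u$ is uniform.*

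**THEOREM 2.4 (Bourgain [4]; strong form in [17]).** *There is a constant $\alpha\in(0,1)$ such that, for large $\ell$, some $\mathrm{Bou}:\{0,1\}^{2\ell}\times\{0,1\}^{2\ell}\to\{0,1\}^{\lfloor\alpha\ell\rfloor}$ satisfies $\mathbb E_{r\sim R}\,\Delta(\mathrm{Bou}(A,r))\le2^{-\alpha\ell}$ for all independent $A,R$ of min-entropy at least $(1-\alpha)\ell$.*

## 3. TEACHING SEQUENCES FROM HARD STRINGS

This section proves the following reduction.

**THEOREM 3.1. (Two hard strings make a teacher.)** *There is a constant $c$ with the following property. Given an $(s2^{\log^3n})^c$-hard string $w_0$ and a $|w_0|^c$-hard string $w_1$, one can compare $n$-bit strings in time $|w_1|^{O(1)}$, under an order on which every consistent learner of size $s$ makes at most $|w_1|^2$ mistakes.*

### 3.1 Lessons from weight functions

Fix a learner of size $s$ that is consistent with $h$. The following is a variant of the notion of knowledge in [11].

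**DEFINITION 3.1 (Unknown sets).** For $\sigma\in\{0,1\}^s$, let $U_\sigma$ be the set of $x$ that are mispredicted by some state reachable from $\sigma$ through zero or more examples of $h$.

When the learner is in state $\sigma$, the set $U_\sigma$ contains every example on which it will later err. By consistency, it contains no example already shown.

Moreover, $\{(\sigma,x):x\in U_\sigma\}$ is $s^{O(1)}$-easy. Indeed, $h=\mathtt{EVAL}(\sigma^*,\cdot)$ for a state $\sigma^*$ reached after all examples, and reachability is decidable in polynomial space by Savitch's theorem.

A *minimizer* of a weight function on a set is an element of least weight in that set.

**LEMMA 3.2.** *Suppose a set $X$ is presented in one stretch, without repetition, in nondecreasing order of a weight function $\varphi$ with $L$ values. If $\varphi$ has at most $M$ minimizers on $U_\sigma\cap X$ for every $\sigma$, then the learner makes at most $LM$ mistakes in this stretch.*

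PROOF. Call the elements of $X$ of one weight a *lesson*, and let $\sigma$ be the state just before it. The elements of $X$ of smaller weight have been shown, so they lie outside $U_\sigma$. Each mistake in the lesson lies in $U_\sigma$, and is therefore a minimizer on $U_\sigma\cap X$. □

### 3.2 Weight functions from block sources

Let $\Lambda\ge n$, with $n$ large. A *block source* is a random sequence of strings of fixed lengths at most $\Lambda$, each having min-entropy at least $n$ conditioned on any value of the earlier ones.

Below, $C$ is a sufficiently large constant, and constants hidden in $\Omega(\cdot)$ do not depend on it. In the next two lemmas, $C\log\Lambda\le k\le n$ and $\ell=\lfloor k/16\rfloor$. Put $\eta=\alpha/(16c_1^2)$.

**LEMMA 3.3 (Merging two rows).** *There is a $\mathrm{poly}(\Lambda)$-time function $\mathrm{Mrg}$ with $\ell$ output bits and the following property. Let $X\in\{0,1\}^n$ have min-entropy at least $6\ell$. Let $R_1,R_2\in\{0,1\}^\ell$ be functions of $X$, one of which has min-entropy at least $(1-\eta)\ell$. Let $Z\in\{0,1\}^\Lambda$ be independent of $X$, with min-entropy at least $n$. Then*
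$$\mathbb E_{z\sim Z}\,\Delta(\mathrm{Mrg}(z,X,R_1,R_2))\le2^{-\Omega(\ell)}.$$

PROOF. Use Theorem 2.3 with $d=\lfloor\alpha\ell/(4c_1)\rfloor$. Its error $\varepsilon=2^{-d/c_1}$ satisfies $\sqrt\varepsilon\le2^{1-2\eta\ell}$. Let $u_i$ be the first $d$ bits of $R_i$, and put
$$R=(R_1,R_2),\qquad A=(\mathrm{Ext}(Z,u_1),\mathrm{Ext}(Z,u_2)).$$
Let $v$ be the first $d$ bits of $\mathrm{Bou}(A,R)$. The output is $\mathrm{Ext}(X,v)$.

Let $R_g$ be the row of high min-entropy. At most a $\sqrt\varepsilon$ fraction of seeds $u$ have $\Delta(\mathrm{Ext}(Z,u))>\sqrt\varepsilon$. Hence $u_g$ is such a seed with probability at most $2^{\eta\ell}\sqrt\varepsilon\le2^{1-\eta\ell}$. Also, the values of $(u_1,u_2)$ of probability below $2^{-3d}$ have total probability at most $2^{-d}$.

Condition on any value of $(u_1,u_2)$ outside these two exceptions. Now $A$ depends only on $Z$, and is $\sqrt\varepsilon$-close to having min-entropy $\ell$. It is independent of $R$, whose min-entropy is at least $(1-\eta)\ell-3d\ge(1-\alpha)\ell$. Applying Theorem 2.4 and averaging over $(u_1,u_2)$ gives
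$$\mathbb E_{r\sim R}\,\Delta(v\mid R=r)\le2^{-\Omega(\ell)}.$$

Next condition on $R=r$. Except with probability $2^{-\ell}$ over $r$, the variable $X$ keeps min-entropy at least $3\ell$. The seed $v$ now depends only on $Z$. So the distance of the output from uniform, averaged over $Z$, is at most $\varepsilon+\Delta(v\mid R=r)$. Average over $r$ and use the convexity of $\Delta$. □

**LEMMA 3.4 (Filters).** *There is a constant $\gamma\in(0,1/2)$ and a family of sets $F_k(z)\subseteq\{0,1\}^n$, where $z$ has $d_0=\lceil c_1\log n\rceil$ blocks, with membership decidable in time $\mathrm{poly}(\Lambda)$, such that for every block source $Z$ and every $V$ with $|V|\ge2^{k/2}$,*
$$\Pr\big[\,0<|V\cap F_k(Z)|\le2^{-\gamma k}|V|\,\big]\ge1-1/n.$$

PROOF. Apply Theorem 2.3 to $n$-bit inputs with seed length $d_0$. Trying all $t=2^{d_0}$ seeds maps $x$ to rows $R_1(x),\dots,R_t(x)$ of $\ell$ bits. In round $j=1,\dots,d_0$, merge adjacent pairs of rows by Lemma 3.3, using block $z_j$. Let $H(z,x)$ be the last remaining row. We claim that for $X$ uniform on $V$,
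$$\mathbb E_{z\sim Z}\,\Delta(H(z,X))\le2^{-\Omega(k)}.\tag{1}$$

Call a value *heavy* if some $R_i(X)$ takes it with probability above $4t2^{-\ell}$. At most a quarter of all values are heavy. Fewer than $2^{2\ell}$ strings have only heavy rows, since otherwise the uniform distribution on them would violate Theorem 2.3. Discard these strings.

Partition the rest of $V$ into parts $V_g$, where $g$ is the index of the first row that is not heavy. Discard the parts smaller than $2^{-\eta\ell/2}|V|$. Since $|V|\ge2^{8\ell}$, the total fraction discarded is at most $2^{-6\ell}+t2^{-\eta\ell/2}=2^{-\Omega(k)}$.

It suffices to prove (1) for $X$ uniform on a remaining part $V_g$. This $X$ has min-entropy at least $7\ell$. No value of $R_g(X)$ has probability above $4t2^{\eta\ell/2-\ell}\le2^{-(1-\eta)\ell}$.

Let $\varepsilon_j$ be the expected distance from uniform, after round $j$, of the row descended from $R_g$. Lemma 3.3 gives $\varepsilon_1\le2^{-\Omega(\ell)}$. We show that
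$$\varepsilon_{j+1}\le4\varepsilon_j+2^{-\Omega(\ell)}.$$
Fix the first $j$ blocks, so that all current rows are functions of $X$. Let $\theta$ be the distance of our row from uniform. If $\theta>1/4$, the next distance is trivially at most $4\theta$. Otherwise, the row's values of probability above $2^{1-\ell}$ have total probability at most $2\theta$. Conditioning them away moves $X$ by at most $2\theta$. It leaves min-entropy at least $7\ell-1$ in $X$ and $\ell-2$ in the row. Lemma 3.3 then applies with the next block, proving the recurrence.

Thus $\varepsilon_{d_0}\le t^22^{-\Omega(\ell)}=2^{-\Omega(k)}$, which proves (1).

Choose $\gamma\le1/100$ so that the bound in (1) is at most $2^{-4\gamma k}$. Let $F_k(z)$ contain those $x$ for which the first $\lceil2\gamma k\rceil$ bits of $H(z,x)$ are zero. By Markov's inequality, except with probability $2^{-\gamma k}\le1/n$, the fraction of $V$ in $F_k(Z)$ is within $2^{-3\gamma k}$ of $2^{-\lceil2\gamma k\rceil}$. Such a fraction is positive and at most $2^{-\gamma k}$. □

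**LEMMA 3.5 (Isolation).** *There are $p=O(\log n)$ and $r=O(\log^2n)$, depending only on $n$, and $\mathrm{poly}(\Lambda)$-time weight functions $\varphi_z:\{0,1\}^n\to\{0,1\}^p$, where $z$ has $r$ blocks, with the following property. For every $V$ and every block source $Z$, with positive probability $\varphi_Z$ has at most $\Lambda^C$ minimizers on $V$.*

PROOF. Let $k_i=(1-\gamma)^in$, and let $p$ be least with $k_p\le1$. Divide $z$ into $p$ groups of $d_0$ blocks. For $0\le i<p$, let $G_i$ be the filter $F_{k_i}$ given by the $i$th group. If $k_i<C\log\Lambda$, let $G_i=\{0,1\}^n$ instead. Bit $i$ of $\varphi_z(x)$ is zero exactly when $x\in G_i$. Weights are compared lexicographically.

Put $V_0=V$. Let $V_{i+1}=V_i\cap G_i$ if this is nonempty, and $V_{i+1}=V_i$ otherwise. Then $V_p$ is the set of minimizers.

Suppose $|V_i|\le2^{k_i}$ and $k_i\ge C\log\Lambda$. If $|V_i|<2^{k_i/2}$, then already $|V_{i+1}|\le2^{k_{i+1}}$. Otherwise, fix the earlier groups, which determine $V_i$. Lemma 3.4 gives the same conclusion with probability at least $1-1/n$. So with probability at least $1-p/n>0$, the bound $|V_i|\le 2^{k_i}$ persists until $k_i<C\log\Lambda$. □

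### 3.3 Labels that rarely fail

We now fix the parameters for Theorem 3.1. We may assume $|w_1|\le2^n$, since otherwise any order works. As $c$ is large, this also makes $n$ large.

Put $a=n(p+1)+1$. Let $N=n^{O(1)}$ be the output length of $\mathrm{Enc}_{w_1}^{a,n^3}$. A *label* is any string $y\in\{0,1\}^N$. It determines blocks
$$z_j(y)=\mathrm{Enc}_{w_0}^{N,b_j}(y),\qquad b_j=s+n+L_1+\dots+L_{j-1}\qquad(1\le j\le r),$$
where $L_j\le3Nb_j$ is the length of block $j$. Since $b_{j+1}\le4Nb_j$, every $b_j$ and $L_j$ is at most
$$\Lambda:=2s(4N)^r=s\,2^{O(\log^3n)}.$$
For large $c$ we have $\Lambda\le|w_0|\le|w_1|\le2^n$. Write $\varphi_y$ for $\varphi_{z(y)}$.

A *cell* is a subset of $\{0,1\}^n$ defined by at most $n$ conditions of the form "$\varphi_y(x)=\omega$ and $x_j=\beta$". A label $y$ is *bad* for a cell $X$ if, for some $\sigma$, the function $\varphi_y$ has more than $\Lambda^C$ minimizers on $U_\sigma\cap X$.

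**LEMMA 3.6.** *Every cell has fewer than $B=3r\Lambda|w_0|$ bad labels.*

PROOF. The cell $X$ is $\Lambda^{O(1)}$-easy: a program can store the blocks of its defining labels, and has no need for $w_0$ itself.

Fix $\sigma$. Call a tuple $(z_1,\dots,z_r)$ *doomed* if $\varphi_z$ has more than $\Lambda^C$ minimizers on $U_\sigma\cap X$. Call a shorter tuple doomed if it has at least $2^n$ doomed extensions by one block. The empty tuple is not doomed. If it were, repeatedly choosing a uniform doomed extension would give a block source contradicting Lemma 3.5.

Let $T_j$ contain those $z_j$ such that, for some $\sigma$ and some $z_1,\dots,z_{j-1}$, the tuple $(z_1,\dots,z_j)$ is doomed but $(z_1,\dots,z_{j-1})$ is not. Then
$$|T_j|<2^s\cdot2^{L_1+\dots+L_{j-1}}\cdot2^n=2^{b_j}.$$
Doom can be decided by a recursion of depth $r$ that enumerates and counts, so $T_j$ is $\Lambda^{O(1)}$-easy. For large $c$, Lemma 2.2 shows that fewer than $3b_j|w_0|$ labels have $z_j(y)\in T_j$.

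A bad label has a doomed tuple for some $\sigma$. Its shortest doomed prefix shows that $z_j(y)\in T_j$ for some $j$. □

### 3.4 The teacher

PROOF OF THEOREM 3.1. Consider a tree of depth $n$ in which the children of a node $v$ are $(v,\omega,\beta)$, for $\omega\in\{0,1\}^p$ and $\beta\in\{0,1\}$. Name each node by its path, padded with $10\cdots0$ to $a$ bits. Give $v$ the label
$$y_v=\mathrm{Enc}_{w_1}^{a,n^3}(v).$$
The root has cell $\{0,1\}^n$. If $v$ has depth $i$ and cell $X_v$, its children have cells
$$X_{(v,\omega,\beta)}=\{x\in X_v:\ \varphi_{y_v}(x)=\omega,\ x_{i+1}=\beta\}.$$
Each $x$ lies in exactly one leaf cell, which contains no other string and can be found in time $|w_1|^{O(1)}$. **The teacher orders strings lexicographically by their leaves.** This order does not depend on the learner or the concept.

Now fix a consistent learner. Call an internal node $v$ *bad* if $y_v$ is bad for $X_v$. Call it *stuck* if it and all its ancestors are bad.

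**CLAIM.** *Fewer than $3n^3|w_1|$ nodes are stuck.*

A *failed history* is a sequence
$$y_0,(\omega_1,\beta_1),y_1,\dots,(\omega_i,\beta_i),y_i\qquad(i<n)$$
in which each $y_j$ is bad for the cell $X^j$. Here $X^0=\{0,1\}^n$ and
$$X^j=\{x\in X^{j-1}:\varphi_{y_{j-1}}(x)=\omega_j,\ x_j=\beta_j\}.$$
The labels in a history are arbitrary, so this definition does not involve $w_1$.

Let $T$ be the set of last labels of failed histories. By Lemma 3.6, each label in a failed history has fewer than $B$ possibilities, given what precedes it. Since $\log B=O(n)$,
$$|T|\le n(2^{p+1}B)^n=2^{O(n^2)}<2^{n^3}.$$
Also, $T$ is $|w_0|^{O(1)}$-easy: store $w_0$ and the program for the sets $U_\sigma$, enumerate histories, and test badness by counting. The label of every stuck node lies in $T$. So Lemma 2.2, applied to $w_1$, proves the claim.

For each $x$, follow its path to the first node that is a leaf or is not bad. That node is the root or a child of a stuck node. Hence at most $1+2^{p+1}\cdot3n^3|w_1|$ such nodes have cells covering $\{0,1\}^n$.

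A leaf cell contributes at most one mistake. The cell of an internal node $v$ is presented in one stretch, in nondecreasing order of $\varphi_{y_v}$. If $v$ is not bad, Lemma 3.2 bounds its contribution by $2^p\Lambda^C$. The total is $\Lambda^{O(1)}|w_1|\le|w_1|^2$, for large $c$. □

**REMINDER OF THEOREM 1.1.** *Exponential hardness for space gives an explicit teacher with time and mistakes $s^{O(1)}2^{O(\log^3n)}$.*

PROOF. Print $w_0$ and then $w_1$ by Proposition 2.1, and apply Theorem 3.1. □

## 4. HARD STRINGS FROM TEACHING SEQUENCES

### 4.1 A patient learner

The bad learner of Juba and Williams computes the position of each example in the teacher's sequence within a single round. Ours attends only to a sparse set of examples, and spreads its computation over the rounds between them.

For $g:\{0,1\}^\rho\to\{0,1\}^{n-\rho}$, let $V_g=\{(i,g(i)):i\in\{0,1\}^\rho\}$. Given a sequence containing all of $V_g$, *rank* the elements of $V_g$ from $1$ to $2^\rho$ by first occurrence.

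**LEMMA 4.1.** *There is a constant $c_2$ such that the following holds for $n,K\le S$. Suppose that $g$ has a circuit of size $S$. Suppose that the rank function and its inverse have programs of length $S$, running in space $S$ and time $\tau$. Cut the sequence into consecutive windows of length $W$, where $\tau S^{c_2}\le W\le2^n$, and suppose that each window contains at most $K$ distinct elements of $V_g$.*

*Then some learner of size $S^{O(1)}$, consistent with the empty concept, makes $2^\rho$ mistakes on the sequence. Apart from evaluating $g$, it is an $\mathsf{AC}^0$ learner.*

PROOF. The learner keeps a clock modulo $W$. During window $t$ it stores:

- the largest rank $j$ seen in windows $1,\dots,t-2$, initially $0$;
- the set *Prev* of elements of $V_g$ seen in window $t-1$;
- the set *Cur* of elements of $V_g$ seen so far in window $t$;
- the set *Next* of elements whose ranks lie in $\{j+1,\dots,j+2K\}$.

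It predicts $1$ exactly on $\mathit{Next}\setminus(\mathit{Prev}\cup\mathit{Cur})$. If *Cur* would exceed $K$ elements, it switches to predicting $0$ forever.

On each example, it also performs one step of a machine that computes the next values of $j$ and *Next* from $j$ and *Prev*. This takes at most $3K$ calls to the two programs, so it finishes within the window. When the window ends, the learner installs the new values and moves *Cur* to *Prev*.

On any sequence whatsoever, until the switch, an element of $V_g$ already shown has rank at most $j$ or lies in $\mathit{Prev}\cup\mathit{Cur}$. So the learner is consistent. On the given sequence it never switches, and at most $2K$ new ranks appear in windows $t-1$ and $t$. Thus every first occurrence of an element of $V_g$ is a mistake.

Equality tests, insertions, counter increments, and single Turing machine steps are all in $\mathsf{AC}^0$. □

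### 4.2 The equivalences

To use Lemma 4.1, we must find a set $V_g$ whose elements are far apart in the teacher's order. We first extract a circuit lower bound from the teacher, and use it to derandomize this search.

**THEOREM 4.2.** *Let $Q(s)\ge s$ be a polynomial, or of the form $2^{\lceil\log s\rceil^b}$ for a constant $b$. Suppose that, for all $n\le s$, an algorithm running in time $Q(s)$ compares strings under any one of a list of at most $Q(s)$ orders. Suppose that one order in the list holds every size-$s$ learner consistent with the empty concept to fewer than $Q(s)$ mistakes. Then $\mathsf E$ is exponentially, respectively subexponentially, hard for space.*

PROOF. Call a quantity *small* if it is polynomial, respectively quasipolynomial, in $S$. Small bounds are closed under composition. Let $S$ be large.

*Step 1: hardness for circuits.* This step is the argument of [11], restricted to a subcube. Take $n=S$, $s=S^3$ and $\rho=\lceil\log Q(s)\rceil$, and let $g$ be zero. In small time, sort $V_g$ under every order in the list. Write all the ranks in one truth table, indexed by order, element and bit position.

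Suppose this table has a circuit of size $S$. Consider the learner that remembers the largest rank it has seen under the good order, and predicts $1$ exactly on the elements of $V_g$ of larger rank. It is consistent, has size at most $s$, and makes $2^\rho\ge Q(s)$ mistakes. This is a contradiction.

Umans [23] shows that a truth table of circuit complexity $M^{O(1)}$, for a suitable absolute exponent, yields in polynomial time a set hitting every size-$M$ circuit that accepts at least half of its inputs. So we can construct hitting sets for circuits of any small size in small time.

*Step 2: hardness for space.* Now take $n=S^{c_3}$ and $s=n^{c_4}$, for large constants $c_3,c_4$. Put $\rho=\lceil\log Q(s)\rceil=\mathrm{polylog}\,S$ and $W=2^{n-3\rho}$. Cut the good order into $2^{3\rho}$ windows of length $W$.

Choose $g$ uniformly among affine maps over $\mathbb F_2$. By pairwise independence, two given elements of $V_g$ share a window with probability at most $W/2^{n-\rho}=2^{-2\rho}$. So at least half of the maps $g$ put all of $V_g$ in distinct windows. A small circuit tests this property: it stores the first string of each window and uses the comparison algorithm. Hence our hitting set contains such a $g$. We need only the size of this circuit to build the hitting set.

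For every order in the list and every $g$ in the hitting set, write down the rank function of $V_g$ and its inverse. Let $w$ be the concatenation of these tables. It is printed in small time.

Suppose $w$ is $S$-easy. The tables for the good order and a suitable $g$ are located by $\mathrm{polylog}\,S$ further bits. For large $c_3$, they have programs of length and space at most $n$, running in time at most $2^{n/2}$. Apply Lemma 4.1 with $K=1$ and size parameter $O(n^2)$. For large $c_4$, it gives a consistent learner of size at most $s$ that makes $2^\rho\ge Q(s)$ mistakes.

So $w$ is $S$-hard, and Proposition 2.1 finishes the proof. □

**REMINDER OF THEOREM 1.2.** *Subexponential hardness for space is equivalent to quasipolynomial explicit teaching, of all concepts or of the empty concept.*

PROOF. Proposition 2.1 and Theorem 3.1 give (1) ⇒ (2). The implication (2) ⇒ (3) is trivial. Theorem 4.2 gives (3) ⇒ (1). □

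**REMINDER OF THEOREM 1.3.** *Exponential hardness for space is equivalent to polynomial explicit teaching with an $O(\log s)$-bit seed. It gives $O(ns\log s)$ mistakes on a $1-1/s$ fraction of the seeds.*

PROOF. Necessity is Theorem 4.2.

For sufficiency, choose a random polynomial $P$ of degree less than $k$ over $\mathbb F_{2^n}$, with $k\ge4$ even. Read its values as integers, and let $\varphi(x)\in\{0,\dots,n\}$ be the least $j$ with $P(x)<2^j$.

Given $U$ with $|U|\ge8k$, choose $j$ so that $\mu=|U|2^{j-n}$ lies in $[8k,16k)$. Let $Y$ count the elements of $U$ of weight at most $j$. The Bellare–Rompel inequality [3] for $k$-wise independent variables gives
$$\Pr[\,|Y-\mu|\ge\mu\,]\le8\left(\frac{k\mu+k^2}{\mu^2}\right)^{k/2}\le8\cdot2^{-k}.$$
Outside this event $0<Y<32k$, so $\varphi$ has at most $32k$ minimizers on $U$. For smaller $U$ this is automatic.

There are $2^{O(s\log s)}$ sets $U_\sigma$, over all choices of the two circuits, $\sigma^*$ and $\sigma$. For some $k=O(s\log s)$, the bound therefore holds for all of them with probability at least $1-1/(2s)$. This property of $P$ is decidable in space $s^{O(1)}$.

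Under our assumption, there is a polynomial-time generator with seed length $O(\log M)$ that fools size-$M$ circuits with $\mathsf{PSPACE}$ gates, with error $1/M$ [10, 12]. Use it to choose $P$. Order strings by $\varphi$, breaking ties lexicographically. For a $1-1/s$ fraction of the seeds, Lemma 3.2 bounds the mistakes by $32k(n+1)$. □

## 5. EXPONENTIAL-TIME TEACHERS

**REMINDER OF THEOREM 1.4.** *If $\mathsf{EXP}\subseteq\mathcal C$, then polynomial-size $\mathsf{AC}^0[\oplus]$ learners defeat every exponential-time teacher.*

PROOF. Let the teacher run in time $2^{n^b}$. If it omits some $x$, use the learner that predicts $1$ only on $x$, until $x$ is shown. So assume every string appears. Put $\rho=\lfloor n/4\rfloor$, $K=n^b+1$ and $W=2^{\lfloor2n/3\rfloor}$.

A random linear map from $\rho$ bits to $\lceil2\log K\rceil$ bits is injective on a given $K$-set with probability at least $1/2$. Hence there are linear maps $A_1,\dots,A_{K\rho+1}$ such that one of them is injective on each $K$-set. With independent random tables $T_j$, the function
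$$g(i)=\bigoplus_j T_j[A_ji]\in\{0,1\}^{n-\rho}$$
is $K$-wise independent. It has polynomial-size $\mathsf{AC}^0[\oplus]$ circuits.

A given window contains $K$ distinct elements of $V_g$ with probability at most $(W2^{\rho-n})^K\le2^{-K}$. There are at most $2^{K-1}$ windows, so some $g$ of this form meets the window condition of Lemma 4.1. The first such $g$ can be found in time $2^{n^{O(1)}}$.

The bits of its rank function and inverse form a language in $\mathsf{EXP}$. Writing $n$ in binary, its inputs have length $m=n/4+O(\log n)$. By hypothesis, both functions have programs of polynomial length and space, running in time $\tau=2^{n/2}n^{O(1)}$. Lemma 4.1 applies for all large $n$. □

This proof relativizes, with oracle gates carrying out the simulated machine's queries.

**REMINDER OF THEOREM 1.5.** *Relative to some oracle, $\mathsf E$ requires circuits of size $2^{m/10}$ and every exponential-time teacher is defeated.*

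PROOF. It suffices to obtain the lower bound together with $\mathsf{EXP}\subseteq\mathcal C$. Circuit size counts wires, and queries count toward space.

*The oracle.* Choose independent random bits $F(x)$. The oracle reveals $F(x)$ on the query $x\#0^{2^{|x|}}$. Thus $F$ is in relativized $\mathsf E$.

Enumerate oracle machines $M_e$, each infinitely often, clocked at $2^{m^e}$ steps. Process *stages* $(e,m)$, with $e\le m$ and $m\ge2$, in increasing order of $\ell=m^e$. At a stage, run $M_e$ on all $m$-bit inputs, answering $0$ at addresses not yet set. All stages so far have made at most $\ell^22^{2\ell}<2^{4\ell}$ queries. So there is a key $\kappa\in\{0,1\}^{4\ell}$ for which no address $(e,m,\kappa,\cdot,\cdot)$ has been queried. Take the first one.

For each $x\in\{0,1\}^m$, place a *group* of $4^m$ bits at the addresses $(e,m,\kappa,x,i)$. Choose them uniformly subject to having parity $M_e(x)$. Addresses never set hold $0$.

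No answer that was used ever changes. With the key as advice, $M_e(x)$ can be computed by summing its group. Hence $\mathsf{EXP}\subseteq\mathcal C$.

*The lower bound.* By induction on the stages:

(∗) Given $F$, any finite collection of group bits that omits at least one bit of each group is uniformly distributed.

Fix a large length $\mu$ and let $\Sigma=2^{\mu/10}$. A circuit of size $\Sigma$ cannot query $F$ at length $\mu$. Over all $\mu$-bit inputs it makes at most $2^{1.1\mu}$ queries. Call a stage *short* if $m\le0.6\mu$. The groups of all other stages have more than $2^{1.2\mu}$ bits.

A *guess* consists of a circuit of size $\Sigma$, values for all keys of length at most $\Sigma$, and parities for all groups of short stages. It takes $O(\Sigma^3)+\mu^22^{0.6\mu}\le2^{0.7\mu}$ bits.

For a fixed guess, simulate the circuit on all inputs, using the guessed keys and reading group bits as needed. In a short stage, never read the last bit of a group, but compute it from the others and the guessed parity. If the guess is correct, this yields the circuit's truth table.

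The simulation never reads a whole group. By (∗), each path of its decision tree has a probability that does not depend on $F$ at length $\mu$. So its output equals that truth table of $F$ with probability $2^{-2^\mu}$. By a union bound, some circuit of size $\Sigma$ computes $F$ at length $\mu$ with probability at most $2^{2^{0.7\mu}-2^\mu}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $\mu$. □

## 6. CONCLUSION

At the quasipolynomial scale, writing down one explicit sequence that teaches all consistent bounded learners is the same problem as proving that $\mathsf E$ is hard for nonuniform space.

The main question left open is whether the factor $2^{O(\log^3n)}$ can be removed, which would make the polynomial equivalence fully deterministic. That factor comes only from the growing block lengths in Section 3.3. The tree itself has polynomial cost.

Theorem 1.5 rules out only relativizing proofs, and only for mistake bounds below $2^{\lfloor n/4\rfloor}$. Can $\mathsf{EXP}\not\subset\mathsf{P/poly}$ give a teacher with slightly fewer than $2^n$ mistakes? Finally, the tree needs only that failure is rare and recognizable in small space. It may turn lists of candidates into single objects in other settings as well.

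## APPENDIX

## A. DECODING IN SMALL SPACE

**REMINDER OF LEMMA 2.2.** *If $T$ is $S$-easy, $|T|<2^b$, and $\mathrm{Enc}_w^{a,b}$ maps at least $3b|w|$ inputs into $T$, then $w$ is $(S+a+b+\log|w|)^{O(1)}$-easy.*

PROOF. *The encoding.* Let $a'$ be the least number of the form $2\cdot3^i$ with $a'\ge a$. Let $m<3|w|$ be the least power of $3$ with $m\ge|w|$, and put $e=a'm$. The trinomial $\xi^{2\cdot3^i}+\xi^{3^i}+1$ is irreducible over $\mathbb F_2$ for every $i$ [13]. So
$$\mathbb K=\mathbb F_2[\xi]/(\xi^e+\xi^{e/2}+1)$$
is a field. Its subfield $\mathbb F=\mathbb F_2(\xi^m)$ has $2^{a'}$ elements, and $1,\xi,\dots,\xi^{m-1}$ is a basis of $\mathbb K$ over $\mathbb F$.

Let $f=\sum_{i<|w|}w_i\xi^i$. For $j<b$, write $f^{2^j}=f_j(\xi)$, where $f_j$ is a polynomial over $\mathbb F$ of degree less than $m$. Regard $y\in\{0,1\}^a$ as an element of $\mathbb F$, and define
$$\mathrm{Enc}_w^{a,b}(y)=(f_0(y),\dots,f_{b-1}(y)).$$

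*Interpolation, as in [9].* Since $|T|<2^b$, some nonzero multilinear polynomial $Q$ over $\mathbb F$ vanishes on $T$. The univariate polynomial $Q(f_0,\dots,f_{b-1})$ has degree less than $bm$ and at least $3b|w|>bm$ roots, so it is zero. Evaluating at $\xi$ shows that $f$ is a root of
$$P(Y)=Q(Y,Y^2,\dots,Y^{2^{b-1}}).$$
Distinct multilinear monomials give distinct powers of $Y$. Hence $P$ is nonzero, of degree less than $2^b$.

*Naming the root.* Let $q=b+\lceil\log e\rceil$. Each $\theta\in\mathbb F_{2^q}$ defines an $\mathbb F_2$-linear map on $\mathbb K$, sending $\sum_{i<e}g_i\xi^i$ to $\sum_{i<e}g_i\theta^i$. Two distinct elements collide for fewer than $e$ values of $\theta$. So some $\theta$ separates $f$ from every other root of $P$.

Our program stores a representation of $\mathbb F_{2^q}$, this $\theta$, and the image of $f$. These $O(q)$ bits specify $q$ linear constraints that single out $f$ among the roots. To find $w_i$, add the constraint "coordinate $i$ equals $1$". It remains to decide whether $P$ has a root in $\mathbb K$ satisfying given linear constraints.

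*Testing for a root.* Each constraint can be written as $\mathrm{Tr}(\beta Y)=\epsilon$, where $\mathrm{Tr}(Y)=\sum_{j<e}Y^{2^j}$ and $\beta\in\mathbb K$ is found by solving a linear system. In the algebra $\mathbb A=\mathbb K[Y]/(P)$, consider the ideal generated by $Y^{2^e}-Y$ and the polynomials $\mathrm{Tr}(\beta Y)-\epsilon$. It is proper exactly when these polynomials and $P$ have a nonconstant common factor. Since $Y^{2^e}-Y$ splits over $\mathbb K$, this happens exactly when the desired root exists.

*Space.* Put $D=S+a+b+\log|w|$. Over $\mathbb F_2$, rank [14], matrix powering, and finding a canonical solution or nonzero kernel vector of a linear system are in uniform $\mathsf{NC}$. For matrices of dimension $2^{D^{O(1)}}$, each output bit can therefore be computed in space $D^{O(1)}$, recomputing input entries on demand. We compose a constant number of such computations:

1. Find $Q$ from a linear system with equations for each point of $\mathbb F^b$, replaced by zero for points outside $T$.
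2. Find the multiplication tables of $\mathbb K$ and $\mathbb A$. Division with remainder is a linear system.
3. Find the generators of the ideal, using powers of the matrix of the $\mathbb F_2$-linear squaring map on $\mathbb A$.
4. Test whether the products of the generators with the basis elements span $\mathbb A$.

The program consists of the program for $T$, the parameters, and the $O(q)$ stored bits. Its length and space are $D^{O(1)}$. □
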